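# Revealed Discount Factors with Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revealed-preference tests of exponential discounting search for a discount factor, but little is known about the set they search for. We ask how complicated this set can be, and how the answer changes under the mean-budget-neutral measurement error of Aguiar and Kashaev (2021). If consumption is observed exactly at dates $0,\dots,T$, the set has at most $T^{O(\log T)}$ connected components and can be computed in quasi-polynomial time. With five goods both orders are optimal, the second under the Exponential Time Hypothesis. If only mean expenditure is measured correctly, then with five goods the set can have $2^{\Omega(T)}$ components. Exact rationalizability is then NP-hard to decide, whether the discount factor is common or random. These are worst-case results. We also show that this centering condition never separates couples who buy only private goods from singles, and that it gives no informative bound on the average discount factor.

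## 1. Introduction

Once the discount factor is known, the revealed-preference (RP) test of exponential discounting is a linear program (Browning, 1989). In applications it is not known, and researchers usually try the values on a grid. Aguiar and Kashaev (2021), henceforth AK, extend the test to mismeasured consumption. In their survey application the error is only required to leave mean expenditure unchanged at each date, a condition they call *mean-budget neutrality*.

What does the set of rationalizing discount factors look like, and what does this kind of error do to it? With one good the set is an interval. With several goods one might expect measurement error to smooth the set, since it enlarges it and keeps just one number per date from the consumption data. In the worst case the opposite happens.

We first settle the benchmark without error. The largest possible number of connected components is $T^{\Theta(\log T)}$ for every number of goods $L\geq5$. Browning's test with an unknown discount factor can be carried out exactly in quasi-polynomial time. Under the Exponential Time Hypothesis (ETH) this is optimal, so the test is then neither polynomial nor NP-hard.

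Our main result is that mean-budget neutrality destroys these bounds. With five goods and a single price path shared by all households, the identified set can have exponentially many components. Deciding AK's null hypothesis is NP-hard even when the population means are known exactly. This remains true if every household has its own discount factor, although the admissible mean expenditures then form a convex set.

The reason is that an observed bundle only lets RP inequalities be chained, so that the tightest chain binds. A bundle that is only known to lie on a segment also lets two inequalities be averaged. Minima and averages together are far more expressive than minima alone. The main step of the proof uses prices and mean expenditures to confine the unobserved bundles of a whole heterogeneous population to prescribed segments, up to scale and translation.

The lower bounds use specially built data with very small margins, and we do not claim that such data are typical. Section 5 gives two conclusions that hold for all data and bear on AK's application.

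### Outline

Section 2 defines the identified sets. Sections 3 and 4 treat the cases without and with measurement error. Section 5 turns to recoverability and practice, Section 6 to related work, and Section 7 concludes. Proofs are collected in Appendix A.

## 2. The Model and Its Identified Sets

There are $L$ goods, dates $t=0,\dots,T$, and discounted prices $\rho_t\in\mathbb R^L_{++}$. Discount factors lie in $D=[\underline d,1]$, where $\underline d\in(0,1)$ is any fixed rational number. AK use $0.1$ and $0.975$, among others. We write $\mu=1/d$ and $\bar\mu=1/\underline d$. Random objects are in boldface.

**Definition 1** ($d$-rationality). A stream $c=(c_t)$ with $c_t\in\mathbb R^L_+$ is *$d$-rational* if there are numbers $v_t$ such that
$$v_s-v_t\leq\mu^t\rho_t'(c_s-c_t)\quad\text{for all }s,t.\tag{1}$$
The identified set without error is $\Theta(\rho,c)=\{d\in D: c\text{ is }d\text{-rational}\}$.

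These inequalities characterize exponential discounting with concave utility (AK, Theorem 1). Give the arc $t\to s$ the weight on the right of (1). By the usual criterion for difference constraints, (1) is solvable if and only if no cycle of dates has negative weight. Hence the $d$-rational streams form a closed convex cone.

Now let reported consumption $\mathbf c$ be mismeasured, and put $e_t=\mathbb E[\rho_t'\mathbf c_t]$. Mean-budget neutrality (AK, Assumption 1.1) says that true consumption has the same mean expenditures.

**Definition 2** (Null hypothesis). For $S\subseteq D$, hypothesis $H(S)$ holds if there are a random $\mathbf d\in S$ and an almost surely $\mathbf d$-rational stream $\mathbf c^*$ with $\mathbb E[\rho_t'\mathbf c_t^*]=e_t$ for all $t$. The identified set for a common discount factor is $\Theta_M(\rho,e)=\{d\in D:H(\{d\})\text{ holds}\}$.

AK test both $H(D)$ and $H(\{1\})$. Like the statistic based on their Theorem 4(iii), we impose (1) almost surely. Unlike them, we allow zero bundles. Adding one small bundle at every date preserves (1) and moves expenditures arbitrarily little, so this only adds limit points. Our lower bounds hold under either convention.

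Prices are nonrandom except in Proposition 2. Taking expectations in a closed convex cone then gives the following.

**Lemma 1.** *We have $d\in\Theta_M(\rho,e)$ if and only if some nonrandom $d$-rational stream satisfies $\rho_t'c_t=e_t$ for all $t$.*

So for both identified sets, checking a given $d$ is a linear program.

## 3. Discount Factors without Measurement Error

A *network* is a directed multigraph without loops whose edges are numbered by the dates $0,\dots,T$. Edge $t$ has a rational coefficient $a_t$ and weight $a_t\mu^t$.

**Lemma 2.** *From any network one can compute, in polynomial time, five-good data $(\rho,c)$ on the same dates such that $\Theta(\rho,c)$ is the set of $d\in D$ at which the network has no negative cycle.*

**Example 1.** A triangle of total weight $(\mu-\mu_1)(\mu-\mu_2)$ removes an interval from the middle of $D$. Two triangles of weights $\mu^2-\nu$ and $\mu^3(\nu-\mu^2)$, with $1<\nu<\bar\mu^2$, leave only $d=\nu^{-1/2}$. If this number is irrational, every rational grid rejects an exponential discounter.

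ETH (Impagliazzo and Paturi, 2001) implies that 3-SAT with $n$ variables cannot be decided in time $2^{o(n)}$. Let $I$ denote the binary length of rational input data.

**Theorem 1.**

1. *For all $L$ and all data, $\Theta(\rho,c)$ has at most $T^{O(\log T)}$ components. For rational data it can be computed in time $T^{O(\log T)}I^{O(1)}$.*
2. *For each $L\geq5$ and all large $T$, there are data for which it has $T^{\Omega(\log T)}$ components.*
3. *For each $L\geq5$, under ETH no algorithm decides whether it is nonempty in time $I^{o(\log I)}$.*

Theorem 1 also covers a common discount factor when every quantity has a mean-zero error (AK, Assumption 1.2). By the argument for Lemma 1, the identified set is then $\Theta(\rho,\mathbb E[\mathbf c])$. What follows is therefore caused by centering expenditures rather than quantities.

## 4. Discount Factors with Measurement Error

We first show that mean expenditures can carve a wide range of shapes out of $D$.

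**Definition 3** (Program). A *program* is a list of functions $\phi_1,\dots,\phi_J$ on $[0,1]$. The first three are $x^2$, $(x-\frac12)^2$ and $(x-1)^2$. Each later one is a rational constant plus either the minimum of one or two earlier functions, or a strict rational convex combination of two earlier functions.

**Proposition 1.** *Given a program and a rational $\eta\in(0,1)$, one can compute in polynomial time a number $\epsilon\in(0,\bar\mu-1)$ and five-good data $(\rho,e)$ with $O(J)$ dates that have the following properties. Write $d(x)=1/(1+\epsilon x)$.*

1. *If $x\in[0,\frac12]$ and $\phi_J(x)\geq\eta$, then $d(x)\in\Theta_M(\rho,e)$.*
2. *$H(S)$ fails for $S=D\setminus\{d(x):x\in[0,1],\ \phi_J(x)>-\eta\}$.*

Part 2 excludes every population whose discount factors are distributed on $S$, and not only each common value in $S$.

Short programs can oscillate quickly. Let
$$F_k(x)=\operatorname{dist}(x,2^{-k}\mathbb Z)^2,\qquad G_k(x)=\operatorname{dist}\big(x,2^{-k}(\mathbb Z+\tfrac12)\big)^2.$$
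On $[0,1]$ we have $F_0=\min(\phi_1,\phi_3)$ and $G_0=\phi_2$. Moreover,
$$F_{k+1}=\min(F_k,G_k),\qquad G_{k+1}=\tfrac12(F_k+G_k)-4^{-k}/16.\tag{2}$$
By symmetry and periodicity it suffices to check the second identity on $[0,h/2]$ with $h=2^{-k}$, where both sides equal $(x-h/4)^2$. Every two steps thus double the number of oscillations. This leads to our main result.

**Theorem 2.** *Fix $L\geq5$.*

1. *For all large $T$, there are data for which $\Theta_M(\rho,e)$ has $2^{\Omega(T)}$ components. It never has more than $2^{O(T\log T)}$.*
2. *It is NP-hard to distinguish data for which $\Theta_M(\rho,e)\neq\emptyset$ from data for which $H(D)$ fails. In particular, exact rationalizability is NP-hard to decide with a common discount factor and with a random one.*

Without error, a panel with heterogeneous discount factors can be checked one household at a time by Theorem 1. The contrast between the two theorems therefore holds with or without heterogeneity.

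## 5. Recoverability and Implications for Practice

Proposition 1 shows that mean expenditures can say a great deal about which discount factors must occur in the population. They say almost nothing about how frequent these are, or about who lives with whom.

**Proposition 2.** *Prices may be random in this proposition.*

1. *Suppose true consumption is $\mathbf c^A+\mathbf c^B$, where the two streams are rational at the household's prices with discount factors $\mathbf d_A,\mathbf d_B\in D$. If the error is mean-budget neutral, then $H(D)$ holds.*
2. *If $H(D)$ holds, then for any $d_0\in D$ and $\pi<1$ it holds with $\mathbb P(\mathbf d=d_0)\geq\pi$. Every value of $\mathbb E[\mathbf d]$ in $(\underline d,1)$ is then consistent with the data.*

By part 1, differences in patience between spouses who buy only private goods cannot make the null false. Design DGP3 in AK's Appendix B.2 has this form, since halving all prices only rescales utility. Its reported rejection rates of 32 and 69.1 percent are therefore rates of rejecting a true null. The argument does not cover their DGP4, in which members face different relative prices.

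By part 2, the hypotheses $\mathbb E[\mathbf d]=0.995$ and $\mathbb E[\mathbf d]=0.996$, for which AK report different test outcomes, are true or false together in the population.

**Remark 1** (A valid grid). A grid can be used safely if the inequalities are given some slack $\delta\in(0,1]$. Cover $[1,\bar\mu]$ by $O(T/\delta)$ cells $[\mu_j,\mu_{j+1})$ with $(\mu_{j+1}/\mu_j)^T\leq1+\delta$. A stream that is rational at some point of cell $j$ satisfies
$$v_s-v_t\leq\mu_j^t\rho_t'\big((1+\delta)c_s-c_t\big)\quad\text{for all }s,t.$$
Under $H(D)$, so does $c^j=\mathbb E[\mathbf c^*1\{1/\mathbf d\in\text{cell }j\}]$, and $\sum_j\rho_t'c^j_t=e_t$. These conditions form one linear program, of size polynomial in $T$, $L$ and $1/\delta$, that is feasible whenever the null is true. Any solution describes a population that is rational up to the slack. The hardness in Theorem 2 thus concerns the exact hypothesis.

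## 6. Relation to the Literature

Grids for the discount factor are used by Crawford (2010), Adams et al. (2014) and AK, and Gauthier (2018) studies its identification under partial efficiency. With one good per date, the first-order conditions become linear after taking logarithms (Echenique et al., 2020). AK's Proposition 1 gives conditions for convex identified sets when the parameter enters an added moment affinely, which a common discount factor does not. Smeulders et al. (2019) survey hardness results for other RP models. We know of no earlier counterpart of Theorem 1 or 2.

Theorem 1 builds on the theory of parametric shortest paths. With linear weights the optimal value has at most $n^{O(\log n)}$ pieces (Gusfield, 1980), and this is attained (Carstensen, 1983; Mulmuley and Shah, 2001). Gajjar and Radhakrishnan (2019) treat planar graphs and polynomial weights, with a bound that is quasi-polynomial for fixed degree. Our upper bound is Gusfield's doubling argument with a root count that tolerates degree $T$. Our lower bound borrows the three-copy recursion of those papers. Many pieces do not imply many sign changes, so we choose weights that make the relevant shortest path an exact squared distance.

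General parametric linear programs can have exponentially many pieces (Murty, 1980), and one nonconvex direction can cause NP-hardness (Pardalos and Vavasis, 1991). Recursions in the spirit of (2) appear in Ben-Tal and Nemirovski (2001) and, for monotone circuits, in Hrubeš and Yehudayoff (2021). Our contribution is to produce this behavior from prices and mean expenditures alone, in a way that survives mixing over discount factors. Deb and Pai (2014) realize arbitrary RP relations using many goods. We keep the number of goods at five by using the neighborly cyclic polytope (Gale, 1963).

## 7. Conclusion

Replacing exact quantities by correctly measured mean expenditures changes the worst-case complexity of the set of revealed discount factors from quasi-polynomial to exponential, and makes exact testing NP-hard. Five goods suffice. The cases of two, three and four goods remain open.

## References

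Adams, A., Cherchye, L., De Rock, B., & Verriest, E. (2014). Consume now or later? Time inconsistency, collective choice, and revealed preference. *American Economic Review*, 104(12).

Aguiar, V. H. & Kashaev, N. (2021). Stochastic revealed preferences with measurement error. *Review of Economic Studies*, 88(4). arXiv:1810.05287.

Basu, S., Pollack, R., & Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*. Springer.

Ben-Tal, A. & Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2).

Browning, M. (1989). A nonparametric test of the life-cycle rational expectations hypothesis. *International Economic Review*, 30(4).

Carstensen, P. (1983). *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan.

Crawford, I. (2010). Habits revealed. *Review of Economic Studies*, 77(4).

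Deb, R. & Pai, M. (2014). The geometry of revealed preference. *Journal of Mathematical Economics*, 50.

Echenique, F., Imai, T., & Saito, K. (2020). Testable implications of models of intertemporal choice: Exponential discounting and its generalizations. *American Economic Journal: Microeconomics*, 12(4).

Gajjar, K. & Radhakrishnan, J. (2019). Parametric shortest paths in planar graphs. *FOCS*. arXiv:1811.05115.

Gale, D. (1963). Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics*, 7.

Gauthier, C. (2018). Nonparametric identification of discount factors under partial efficiency. Working paper.

Gusfield, D. (1980). *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, UC Berkeley.

Hrubeš, P. & Yehudayoff, A. (2021). Shadows of Newton polytopes. *Computational Complexity Conference*.

Impagliazzo, R. & Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2).

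Mulmuley, K. & Shah, P. (2001). A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63(2).

Murty, K. G. (1980). Computational complexity of parametric linear programming. *Mathematical Programming*, 19.

Pardalos, P. M. & Vavasis, S. A. (1991). Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1.

Smeulders, B., Crama, Y., & Spieksma, F. (2019). Revealed preference theory: An algorithmic outlook. *European Journal of Operational Research*, 272(3).

## A. Appendix

### A.1. Conventions

Constants are chosen in the order in which they appear. A "large" or "small" constant can always be taken to be $2^{\pm p}$, with $p$ polynomial in the binary length of what has been fixed before it. The symbol $O_*(\cdot)$ hides a factor of this kind that does not depend on the displayed parameter. All constructions therefore take polynomial time. For the lower bounds it suffices to treat $L=5$, because a good can be split into several goods with equal prices.

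Given nodes $1,\dots,n$, let $R=5(2n)^4$ and define the positive bundles
$$\gamma_k=\frac1R\big(k,\,k^2,\,k^3,\,k^4,\,R-k-k^2-k^3-k^4\big)',\qquad k=1,\dots,2n.$$
Let $\iota$ be the vector of ones. For a polynomial $Q(k)=\sum_{l=0}^4q_lk^l$, put $[Q]=R(q_1,q_2,q_3,q_4,0)'+q_0\iota$. Then $[Q]'\gamma_k=Q(k)$ and $\iota'\gamma_k=1$. For large $K$, the vector $[Q]+K\iota$ is positive.

The *pair* of node $i$ is $\{2i-1,2i\}$. The polynomial $\omega_i(k)=(k-2i+1)(k-2i)$ vanishes on this pair and is at least $2$ at all other integers. Adding a large multiple of $\omega_i\omega_j$ to an interpolating cubic proves the following fact.

> **(P)** For $i\neq j$ and any $M$, some polynomial of degree at most four takes prescribed values on the pairs of $i$ and $j$ and is at least $M$ on the rest of $\{1,\dots,2n\}$.

### A.2. Proof of Lemma 2

Take $M>(T+1)\bar\mu^T\max_t|a_t|$. For edge $t$ from $i$ to $j$, let $Q_t$ equal $0$ on the pair of $i$, equal $a_t$ on the pair of $j$, and be at least $M$ elsewhere. Set $c_t=\gamma_{2i}$ and $\rho_t=[Q_t]+K\iota$ with $K$ large.

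Then $\rho_t'(c_s-c_t)$ is $0$ if edge $s$ leaves $i$, is $a_t$ if edge $s$ leaves $j$, and is at least $M$ otherwise. A simple cycle of dates with an arc of the third kind has positive weight. In any other cycle, deleting the arcs of the first kind leaves a closed walk of the network with the same weight. Conversely, each network cycle is a cycle of dates with the same weight. ∎

### A.3. Proof of Theorem 1

**Step 1. Upper bound.** Let $n=T+1$ and define
$$W^0_{ts}(\mu)=\mu^t\rho_t'(c_s-c_t),\qquad W^{k+1}_{ts}=\min_u\,(W^k_{tu}+W^k_{us}).$$
Then $W^k_{ts}$ is the least weight of a walk from $t$ to $s$ with at most $2^k$ arcs. With $k^*=\lceil\log_2n\rceil$, system (1) is solvable if and only if $W^{k^*}_{tt}\geq0$ for all $t$.

Suppose $[1,\bar\mu]$ is cut into $P_k$ intervals on each of which every $W^k_{ts}$ is a polynomial of degree at most $T$. Cut each interval at the roots of the nonzero differences between competing terms in the minima. There are at most $n^2\binom n2$ such differences, so $P_{k+1}\leq n^5P_k$. Finally, cut at the roots of the nonzero $W^{k^*}_{tt}$. This gives at most $n^{5k^*+2}$ intervals, and solvability is constant on the interior of each.

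Every polynomial involved has degree at most $T$, and its coefficients are signed sums of $O(n)$ numbers $\rho_t'(c_s-c_t)$. Roots of such polynomials can be isolated and compared, and signs at them evaluated, in polynomial time (Basu et al., 2006, Chapter 10). This proves part 1.

**Step 2. A graph that computes a squared distance.** Fix $m\geq1$ and put $N=2^m$, $U=mN$, $B=32U$ and $h_k=B^{-k}$. For a real $x$ and a string $z$ of digits in $\{0,\dots,N-1\}$, let
$$y_k=x-\sum_{i\leq k}z_ih_i.$$

Given digit sets $Z_1,\dots,Z_k$, we define an acyclic graph $\Gamma_k(w,\kappa)$. Its entries and exits are labelled by $b\in\{0,\dots,U\}$, and its edge weights are polynomials in $x$ of degree at most two. The graph $\Gamma_0(w,\kappa)$ joins entry $b$ to exit $b$ with weight $wx^2+\kappa bx$. For $k\geq1$ and $h=h_k$, the graph $\Gamma_k(w,\kappa)$ consists of the following, in series:

1. a block $\Gamma_{k-1}(w/3,\kappa+wh)$;
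2. edges $b\to b+j$ for $j\in Z_k$, of weight $\frac12wj^2h^2-\kappa bjh$;
3. a block $\Gamma_{k-1}(w/3,-2wh)$;
4. edges $b\to b-j'$ for $j'\in Z_k$, of weight $\frac12wj'^2h^2$;
5. a block $\Gamma_{k-1}(w/3,wh)$.

Edges that would leave $\{0,\dots,U\}$ are omitted. There are $O(3^kUN)$ edges. An entry-to-exit path *follows* $z$ if it always uses $j=j'=z_i$ at each level $i$.

**Lemma 3.** *Let $k\leq m$ and $w>0$, and let $z$ be any digit string.*

*(a) A path that follows $z$ from entry $b$ ends at exit $b$ and has weight $wy_k^2+\kappa by_k$. Such a path exists if $b\leq U-kN$ and $z_i\in Z_i$ for all $i\leq k$.*

*(b) If $|y_k|\leq Nh_{k+1}$ and $|\kappa|\leq6wh_{k+1}$, every path from entry $b$ that does not follow $z$ has weight at least $wy_k^2+\kappa by_k+wh_k^2/4$.*

*Proof.* We use induction on $k$, the case $k=0$ being immediate. Write $y=y_{k-1}$. If a path follows $z$ in all three blocks, its five contributions sum to
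$$\tfrac w2\big[(y-jh)^2+(y-j'h)^2\big]+\kappa b(y-jh).\tag{3}$$
Taking $j=j'=z_k$ gives (a).

Under the hypotheses of (b), $|y|\leq Nh$, and the second parameter of each block is at most $2wh=6(w/3)h$ in absolute value. So the induction hypothesis applies to the blocks.

If the path follows $z$ in all three blocks, put $l=j-z_k$ and $l'=j'-z_k$. These integers are not both zero. Expression (3) exceeds $wy_k^2+\kappa by_k$ by at least $wh^2(l^2+l'^2)(\frac12-7U/B)\geq wh^2/4$.

Otherwise, each block contributes at least $-2wU^2h^2$, and one of them contributes a further $wB^2h^2/12$. The two connecting edges contribute at least $-wU^2h^2$. The total is at least $wh^2(B^2/12-7U^2)\geq wh^2$, while the bound claimed in (b) is at most $wh^2$. ∎

**Step 3. Encoding a formula.** Take a 3-CNF formula with $m^2$ variables and no repeated clauses. Let digit $z_i$ record the values of the $i$th group of $m$ variables. The strings that falsify a given clause form a product set.

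The level-$k$ *cell* of $z$ is $\{x:0\leq y_k\leq Nh_{k+1}\}$. Distinct cells of one level are disjoint. For $k<m$, a level-$k$ cell is covered by its $N$ subcells and by the sets on which $y_k$ lies in one of the *gaps*
$$[jh_{k+1}+Nh_{k+2},\ (j+1)h_{k+1}],\qquad j=0,\dots,N-1.$$
Let $\delta=h_{m+1}$ and $x_z=\sum_{i\leq m}z_ih_i+\delta$. At $x_z$ we have $\delta\leq y_k\leq Nh_{k+1}-\delta$ for every $k$. So for $k<m$, the number $y_k$ is at distance at least $\delta$ from each gap.

The *filter* for a level $k$, a product set $Z$ and an interval $[\sigma-\ell,\sigma+\ell]\subseteq[0,Nh_{k+1}]$ is built as follows. Take $\Gamma_k(1,0)$, replace $x$ by $x-\sigma$, and join each exit to entry $0$ with weight $-(\ell+\delta/2)^2$. We form the disjoint union of

- one filter for each level $k<m$ and each gap, with all digits allowed;
- one filter for each clause, with level $m$, the strings falsifying that clause, and the interval $[0,N\delta]$.

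Suppose $x\in[0,Nh_1]$ is not in the level-$m$ cell of a satisfying string. Then it falls in a gap or in the cell of a falsifying string. By Lemma 3(a), some cycle has weight at most $-\delta^2/4$.

Suppose instead that $x=x_z$ with $z$ satisfying. Lemma 3 applies with $y_k-\sigma$ in place of $y_k$. Each simple cycle of a gap filter has weight at least $(\ell+\delta)^2-(\ell+\delta/2)^2\geq\delta^2/4$. No path of a clause filter follows $z$, so each of its simple cycles has weight at least $h_m^2/4-N^2\delta^2\geq\delta^2/4$.

**Step 4. Passing to data.** Put $\mu=1+\epsilon x$. Replace each edge of weight $q(x)$ by three edges in series with dates $t,t+1,t+2$ and total weight $\mu^tq((\mu-1)/\epsilon)$. For small $\epsilon$ and $x\in[0,1]$, the weight of each simple cycle changes by less than $\delta^2/8$. Add a separate two-edge cycle of weight $\mu^t(1+\epsilon Nh_1-\mu)$, which excludes $x>Nh_1$. Now apply Lemma 2.

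In terms of $x$, the set $\Theta$ contains $x_z$ for every satisfying $z$, and it lies in the union of the disjoint closed level-$m$ cells of these strings. Both $T$ and $I$ are $2^{O(m)}$. The formula with no clauses gives at least $2^{m^2}$ components, and edges lying on no cycle can be added to reach any larger $T$. This proves part 2. An $I^{o(\log I)}$ algorithm would decide satisfiability in time $2^{o(m^2)}$, which proves part 3. ∎

### A.4. Sliding Networks

A *sliding network* has nodes $1,\dots,n$ and dates $0,\dots,T_0$. One date $o$ is reserved, and each other date is an edge that is not a loop. We require the following.

- Node $1$ is the *root*. Exactly one edge, $\tau$, enters it. There is at least one cycle, and every cycle uses $\tau$.
- Some nodes other than the root are *sliding*, and each of these has exactly one outgoing edge. The other nodes are *fixed*.
- Edge $t$ carries rationals $a_t>|b_t|$, with $b_t=0$ unless it enters a sliding node.

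Given real positions $\theta_j$ of the sliding nodes, an edge $t$ entering node $j$ has weight $(a_t+b_t\theta_j)\mu^t$. Let $\Psi(\mu,\theta)$ be the least weight of a simple cycle.

**Lemma 4.** *Given a sliding network and rationals $\beta>\eta_0>0$, one can compute in polynomial time five-good data $(\rho,e)$ with $O(n+T_0)$ dates such that the following hold for all $d\in D$ and $S\subseteq D$.*

*(a) If $\Psi(\mu,\theta)\geq\beta\mu^o$ for some $\theta$ with all $|\theta_j|\leq\frac12$, then $d\in\Theta_M(\rho,e)$.*

*(b) If $\Psi(\mu,\theta)\leq(\beta-\eta_0)\mu^o$ for all real $\theta$ and all $d\in S$, then $H(S)$ fails.*

*Proof.* **Step 1. Ordinary dates.** Take $M>4\beta\bar\mu^o$ and $\zeta=\eta_0/(2\beta\bar\mu^\tau)$. There are three kinds of *ordinary* dates, each with a polynomial $Q_t$.

- For an edge $t$ from $i$ to $j$, use (P) with $Q_t(2j-1)=a_t-b_t$, $Q_t(2j)=a_t+b_t$ and $Q_t(2i)=0$. Let $Q_t(2i-1)$ be $0$ if $i$ is sliding and $M$ if it is fixed. Elsewhere $Q_t\geq M$.
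- For each $l\in\{1,\dots,2n\}$, add a new date, *anchor* $l$, with polynomial $M(k-l)^2$.
- For date $o$, let $Q_o(k)=-\beta(k-1)+M'\omega_1(k)$. Take $M'$ so large that $Q_o\geq M$ and $\zeta Q_o\geq Q_\tau$ on $\{3,\dots,2n\}$.

Set $\rho_t=[Q_t]+K_t\iota$ and $e_t=K_t$ with $K_t$ large. Choose $K_o$ last, so that $w^*=\zeta\rho_o-\rho_\tau$ is positive.

For $w\in\mathbb R^5_{++}$, let $m(w)=\min_kw'\gamma_k$, and say that $w$ *exposes* the set of minimizing indices. The vector $w^*$ exposes $\{2\}$. For ordinary $t\neq o$, the price $\rho_t$ exposes the zero set $E_t$ of $Q_t$ in $\{1,\dots,2n\}$, and $m(\rho_t)=e_t$.

**Step 2. Guard dates.** Consider the sets $E=\{k,l\}$ with $|k-l|\leq2$, including singletons. The vectors exposing $E$ form a relatively open subset of $(\gamma_k-\gamma_l)^\perp$. This subset is nonempty, as the polynomial $(\cdot-k)^2(\cdot-l)^2$ plus a large constant shows. Perturbing that vector gives a basis $\mathcal B_E$ of $(\gamma_k-\gamma_l)^\perp$ whose members all expose $E$.

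The *guard vectors* are $w^*$, the members of these bases, and the vectors $\rho_t-\lambda w$ for ordinary $t\neq o$, $E\supseteq E_t$ and $w\in\mathcal B_E$. Here $\lambda>0$ is so small that $\rho_t-\lambda w$ is positive and exposes $E_t$. Since both minima below are attained on $E_t$,
$$\lambda m(w)+m(\rho_t-\lambda w)=e_t.\tag{4}$$

For each guard vector $w$, add a date after all the ordinary ones, with price $rw$ and expenditure $r\,m(w)$. The large number $r$ is chosen last. There are $O(n+T_0)$ dates in all.

**Step 3. Proof of (a).** Place a fixed node $i$ at $p_i=\gamma_{2i}$, and a sliding node at $p_i=\frac{1-\theta_i}2\gamma_{2i-1}+\frac{1+\theta_i}2\gamma_{2i}$. Give an edge leaving $i$ the bundle $p_i$. Give anchor $l$ the bundle $\gamma_l$, and date $o$ the bundle $\gamma_1$. All ordinary expenditures are then correct.

An arc $t\to s$ between ordinary dates has weight $\mu^t[Q_t]'c_s$. It is negative only if $t=o$ and $c_s=\gamma_2=p_1$, and then it equals $-\beta\mu^o$. So a negative simple cycle contains a path of nonnegative arcs from a date with bundle $p_1$ to $o$, of total weight below $\beta\mu^o<M/4$.

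Ignore the arcs of this path that join equal bundles. An arc from an anchor to a different bundle costs at least $M/4$, so every remaining arc leaves an edge date. The bundles visited are therefore node positions, followed at the end by $\gamma_1$. From an edge date $t$ with head $j$, the only other node position reachable at cost below $M/4$ is $p_j$, and the cost is the weight of edge $t$. The bundle $\gamma_1$ is reachable at such a cost only from $\tau$, and the cost is the weight of $\tau$. So the path traces a closed walk of the network and has weight at least $\Psi(\mu,\theta)\geq\beta\mu^o$. This is a contradiction. Hence (1) has a solution $v$ on the ordinary dates, and by (1) its range is $O_*(1)$.

For a guard $w$, consider the ordinary dates with $w'c_t=m(w)$. At least one anchor is among them. Copy the bundle and the number $v_t$ of the one with the largest $v_t$. The guard's expenditure is correct, and the inequalities from ordinary dates to it hold already. Its inequalities towards bundles with $w'c_s=m(w)$ hold by maximality. For any other bundle, $w'c_s-m(w)$ is at least a quarter of the least positive value of $w'\gamma_k-m(w)$. So the remaining inequalities hold for large $r$, uniformly in $d$ and $\theta$.

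**Step 4. Rigidity of a rationalizing population.** Suppose $H(S)$ holds, and write $\mathbf c$ for true consumption in this step and the next. Write $\mathbf X\approx\mathbf Y$ when $\mathbb E\|\mathbf X-\mathbf Y\|=O_*(1/r)$.

Let $g$ be the guard date of $w$, and let $t$ be ordinary. Since $g>t$ and $\boldsymbol\mu\geq1$, the two-cycle on $g$ and $t$ gives
$$w'\mathbf c_t\geq w'\mathbf c_g-\rho_t'\mathbf c_g/r\geq(1-O_*(1/r))\,w'\mathbf c_g.$$
Let $\mathbf m_w$ be the minimum of $w'\mathbf c_t$ over ordinary $t$. Then
$$\mathbb E[\mathbf m_w]\geq m(w)-O_*(1/r).\tag{5}$$

Now take an ordinary $t\neq o$, a set $E\supseteq E_t$ and $w\in\mathcal B_E$, and let $\tilde w=\rho_t-\lambda w$. By (4) and (5), the sum
$$\lambda(w'\mathbf c_t-\mathbf m_w)+(\tilde w'\mathbf c_t-\mathbf m_{\tilde w})$$
has mean $O_*(1/r)$, and both of its terms are nonnegative. Also, (5) bounds $\mathbb E[w'\mathbf c_t]$ and $\mathbb E[\tilde w'\mathbf c_t]$ from below, while (4) fixes their weighted sum. Therefore
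$$w'\mathbf c_t\approx\mathbf m_w,\qquad\mathbb E[w'\mathbf c_t]=m(w)+O_*(1/r).\tag{6}$$

Let $\mathbf z_k$ be the bundle at anchor $k$. For $E=\{k\}$, the set $\mathcal B_E$ is a basis of $\mathbb R^5$. So (6) gives $\mathbb E[\mathbf z_k]=\gamma_k+O_*(1/r)$, and $\mathbf c_t\approx\mathbf z_k$ whenever $E_t=\{k\}$.

For $E=\{k,l\}$ with $k<l$, (6) gives $\mathbf z_l-\mathbf z_k\approx\mathbf q_{kl}(\gamma_l-\gamma_k)$ for a random scalar $\mathbf q_{kl}$. If $E_t=E$, it also shows that $\mathbf c_t-\mathbf z_k$ is, in the same sense, a multiple of $\gamma_l-\gamma_k$.

Summing around the triangle $k,k+1,k+2$ yields
$$(\mathbf q_{k,k+1}-\mathbf q_{k,k+2})(\gamma_{k+1}-\gamma_k)+(\mathbf q_{k+1,k+2}-\mathbf q_{k,k+2})(\gamma_{k+2}-\gamma_{k+1})\approx0.$$
The two vectors are linearly independent, so every $\mathbf q_{kl}\approx\mathbf q_{12}$. For $w\in\mathcal B_{\{1\}}$ we have $w'(\gamma_2-\gamma_1)>0$ and $w'(\mathbf z_2-\mathbf z_1)\geq\mathbf m_w-w'\mathbf z_1\approx0$. Hence $\mathbf q_{12}\approx\mathbf q:=\max(\mathbf q_{12},0)$. The means of the anchors give $\mathbb E[\mathbf q]=1+O_*(1/r)$.

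Put $\mathbf z=\mathbf z_1-\mathbf q\gamma_1$. We have shown that an edge $t$ leaving node $i$ satisfies
$$\mathbf c_t\approx\begin{cases}\mathbf z+\mathbf q\gamma_{2i}&\text{if }i\text{ is fixed},\\[2pt]\mathbf z+\frac{\mathbf q}2(\gamma_{2i}+\gamma_{2i-1})+\frac{\boldsymbol\vartheta_i}2(\gamma_{2i}-\gamma_{2i-1})&\text{if }i\text{ is sliding},\end{cases}$$
for some random scalar $\boldsymbol\vartheta_i$. One scalar per node suffices because a sliding node has one outgoing edge. If edge $t$ enters node $j$ and edge $s$ leaves it, then
$$\rho_t'(\mathbf c_s-\mathbf c_t)\approx\mathbf qa_t+\boldsymbol\vartheta_jb_t.\tag{7}$$

**Step 5. Proof of (b).** Let $\boldsymbol\Delta=\rho_o'(\mathbf c_o-\mathbf z_2)$. Since $\rho_o'\gamma_2=e_o-\beta$, we have $\mathbb E[\boldsymbol\Delta]=\beta+O_*(1/r)$.

Below, $\boldsymbol\xi$ denotes a nonnegative variable with mean $O_*(1/r)$, which may change from line to line. By (5), $w^{*\prime}\mathbf z_2-\mathbf m_{w^*}$ is such a variable. As $w^{*\prime}\mathbf c_o\geq\mathbf m_{w^*}$, it follows that
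$$\rho_\tau'(\mathbf c_o-\mathbf z_2)\leq\zeta\boldsymbol\Delta+\boldsymbol\xi.\tag{8}$$

Apply the hypothesis of (b) to $\theta=\boldsymbol\vartheta/\mathbf q$, passing to a limit if $\mathbf q=0$. For each realization, some network cycle satisfies
$$\sum_t(\mathbf qa_t+\boldsymbol\vartheta_jb_t)\boldsymbol\mu^t\leq\mathbf q(\beta-\eta_0)\boldsymbol\mu^o,$$
where $j$ is the head of edge $t$. View it as a cycle of dates, and insert $o$ right after $\tau$. The next date is an edge leaving the root, so its bundle is $\approx\mathbf z_2$. The resulting cycle has nonnegative weight by (1). Using (7) and (8),
$$0\leq\mathbf q(\beta-\eta_0)\boldsymbol\mu^o+\zeta\boldsymbol\mu^\tau\boldsymbol\Delta-\boldsymbol\mu^o\boldsymbol\Delta+\boldsymbol\xi.$$
Here $\boldsymbol\xi$ sums the errors over all pairs of edges, so it does not depend on the cycle chosen.

We have $1-\zeta\boldsymbol\mu^{\tau-o}\geq1-\eta_0/(2\beta)>0$. Hence
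$$\Big(1-\frac{\eta_0}{2\beta}\Big)\boldsymbol\Delta\leq\mathbf q(\beta-\eta_0)+\boldsymbol\xi,$$
the case $\boldsymbol\Delta<0$ being trivial. Taking expectations gives $\beta-\eta_0/2\leq\beta-\eta_0+O_*(1/r)$, which is false for large $r$. ∎

### A.5. Proof of Proposition 1

After each averaging step, insert a step that copies its result, and let later steps use the copy. Each average is then used exactly once, and the last step may be assumed to be a minimum. Let $k_j$ be the constant added at step $j$. Choose $K\geq4\max_{j,x}|\phi_j(x)|+2$, then $A>K+\max_j|k_j|$, and then a small $\epsilon$. Write $\mu=1+\epsilon x$.

The network has a root, two auxiliary nodes $u$ and $u'$, and one node for each $\phi_j$. The sliding nodes are the averages. Reserve the date $o=2$ and set $\beta=2\epsilon^{-2}+5\epsilon^{-1}$. The edges are as follows.

| Date | Edge | Coefficient $a_t$ |
|---|---|---|
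| $0$ | root $\to\phi_J$ | $\beta(1+3\epsilon/4)^2$ |
| $1$ | root $\to u$ | $\epsilon^{-2}+4\epsilon^{-1}$ |
| $3$ | $u\to u'$ | $\epsilon^{-2}$ |
| $7-j$, for $j=1,2,3$ | $u'\to\phi_j$ | $\epsilon^{-1}+(j-1)^2/4-A(J+1-j)$ |
| later dates | $\phi_i\to\phi_j$, for each argument $\phi_i$ of $\phi_j$ | $A(j-i)+k_j$ |
| $\tau$, the last date | $\phi_J\to$ root | $A$ |

For an average with weights $\pi$ and $1-\pi$, the two entering edges have $b_t=K(1-\pi)$ and $b_t=-K\pi$, respectively. All edges satisfy $a_t>|b_t|$.

Ignore edge $0$ for now, and let $x\in[0,1]$. The distance from the root to $u'$ is
$$a_1\mu+a_3\mu^3=\beta\mu^2+\mu(x^2-5x-\epsilon^{-1})=\beta\mu^2+x^2-6x-\epsilon^{-1}+O(\epsilon).$$

Each position $\theta_j$ affects only the edges entering its node. So choosing the positions in order, each to maximize the distance from the root to its node, maximizes all distances at once. We claim that the maximal distance to $\phi_j$ is
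$$\beta\mu^2+\phi_j(x)-A(J+1-j)+O_*(\epsilon).\tag{9}$$

For $j\leq3$ this follows from $\epsilon^{-1}\mu^{7-j}=\epsilon^{-1}+(7-j)x+O(\epsilon)$. It passes through a minimum because $\mu^t=1+O_*(\epsilon)$. At an average, the distance is
$$\min\big\{X+K(1-\pi)\mu^t\theta_j,\ X'-K\pi\mu^{t'}\theta_j\big\},$$
where $X$ and $X'$ are the lengths of the two routes at $\theta_j=0$. By induction $|X-X'|\leq K/2$. The maximum over real $\theta_j$ is reached where the two terms agree. There $|\theta_j|\leq\frac12$, and the value is $\pi X+(1-\pi)X'+O_*(\epsilon)$. This proves (9).

Thus, among cycles that avoid edge $0$, the least weight has maximum $\beta\mu^2+\phi_J(x)+O_*(\epsilon)$ over all real $\theta$. The maximum is attained with all $|\theta_j|\leq\frac12$. For small $\epsilon$ the error is below $\eta/2$.

The one remaining cycle has weight $\beta(1+3\epsilon/4)^2+A\mu^\tau$. For $x\leq\frac12$ this exceeds $\beta\mu^2$. For $x\geq1$ and $\mu\leq\bar\mu$ it is at most $\beta\mu^2-\epsilon^{-1}+A\bar\mu^\tau\leq\beta\mu^2-1$. Both parts now follow from Lemma 4 with $\eta_0=\eta/(2\bar\mu^2)$. ∎

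### A.6. Proof of Theorem 2

**Part 1.** By (2), a program of length $O(k)$ computes $F_k-\eta$, where $\eta=4^{-k}/8$. This function equals $-\eta$ on $2^{-k}\mathbb Z$ and $\eta$ at the midpoints between these points. By Proposition 1, the $2^{k-1}$ midpoints in $[0,\frac12]$ give points in distinct components of $\Theta_M$. The number of dates is $O(k)$, and a guard date can be repeated to reach any larger $T$.

For the upper bound, the linear system of Lemma 1 has $O(T)$ variables and $O(T^2)$ constraints. Its coefficients are polynomials in $\mu$ of degree at most $T$. By Farkas' lemma and Cramer's rule, its solvability is determined by the signs of the minors of its augmented matrix. There are $2^{O(T\log T)}$ minors, and each one that is not identically zero has $O(T^2)$ roots.

**Part 2.** Take a 3-CNF formula with variables $1,\dots,n$. Represent the two literals of variable $i$ by
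$$f_i=4^{5i}F_{5i}=\operatorname{dist}(32^ix,\mathbb Z)^2,\qquad g_i=4^{5i}G_{5i}=\operatorname{dist}(32^ix,\mathbb Z+\tfrac12)^2,$$
with $f_i$ for the positive literal. The *score* of a clause is the sum of its three literal functions minus $\frac15$. Dividing the score by the sum of the three factors $4^{5i}$ gives a convex combination of functions from (2), plus a constant. Let $\phi$ be the minimum of these normalized scores. It is computed by a program of polynomial size. Put $\eta=4^{-5n}/240$.

Suppose $\sigma\in\{0,1\}^n$ satisfies the formula, and take $x=\frac12\sum_i\sigma_i32^{-i}\in[0,\frac12]$. Modulo one, $32^ix$ is within $1/62$ of $\sigma_i/2$. Every true literal therefore has value at least $(15/31)^2>\frac15+\frac1{80}$. So $\phi(x)\geq\eta$, and $\Theta_M\neq\emptyset$ by Proposition 1.

Suppose the formula is unsatisfiable. Given $x\in[0,1]$, set variable $i$ to true if $f_i(x)\geq g_i(x)$. Since $\sqrt{f_i}+\sqrt{g_i}=\frac12$, every false literal has value at most $1/16$. Some clause is false, and its score is at most $\frac3{16}-\frac15=-\frac1{80}$. So $\phi\leq-\eta$ on all of $[0,1]$, and $H(D)$ fails by Proposition 1. ∎

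### A.7. Proof of Proposition 2

For part 1, toss an independent fair coin. Take $(\mathbf d,\mathbf c^*)=(\mathbf d_A,2\mathbf c^A)$ on heads and $(\mathbf d_B,2\mathbf c^B)$ on tails. Scaling a stream preserves (1), and mean expenditures are unchanged.

For part 2, we may assume $\pi>0$. Start from a solution $(\mathbf d,\mathbf c^*)$. Independently, with probability $\pi$, replace it by $(d_0,0)$. Otherwise replace it by $(\mathbf d,\mathbf c^*/(1-\pi))$. The result is again a solution. Taking $d_0$ at either end of $D$ gives values of $\mathbb E[\mathbf d]$ arbitrarily close to that end, and mixtures of these solutions give every value in between. ∎
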